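# Limits of Proportional Control for Computation Offloading to a Helper with a Dynamically Loaded CPU

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device with a deadline can save energy by offloading data to a nearby helper whose CPU is only intermittently free. For cubic energy costs and independent Markov models of the CPU and the channel, Tao, You, Zhang and Huang proposed policies that process a proportion of the backlog in each slot. They proved optimality for a helper without a buffer and supported their buffered policies by simulation. In this paper, we study how far such *proportional* policies can be improved by any choice of coefficients that depend on the slot and the current CPU and channel states.

For a buffer that can hold the whole task, the original policy has an unbounded ratio to the minimum expected energy, already with three slots. We give new closed-form coefficients, computed in time linear in the deadline, whose ratio is at most 27 on every finite-state Markov channel. Over this class of channels, 27 is best possible: we construct instances, with many channel states, on which every proportional policy loses a factor of at least $27-\varepsilon$. For the two-state Gilbert–Elliott channel, the best constant lies between 3.6 and 27. For a small buffer no constant is possible, even on that channel: the loss of every proportional policy can grow linearly with the deadline.

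## I. Introduction

Mobile edge computing lets a small device hand part of a task to a more capable neighbor. An *opportunistic* helper serves the device only when its own work leaves its CPU free. A buffer at the helper allows the device to exploit a good channel while the CPU is busy. This carries a risk: if the CPU stays busy until the deadline, the buffered data falls back on the device and must be computed in a single slot. In this paper, we ask how well simple proportional rules can manage this risk.

### A. Prior Works

*1) Offloading and transmission under a deadline:* For a single link with a monomial energy cost, the optimal causal rule sends a channel-dependent proportion of the backlog [3], [4]. You and Huang [2] treated a buffered helper whose CPU profile is known in advance. Tao, You, Zhang and Huang [1] formulated the causal problem considered here. They extended the proportional structure to a helper without a buffer and proved it optimal. For a large buffer, they obtained a proportional policy from a Jensen-type approximation of the future cost. For a small buffer, they selected between their zero-buffer policy and a truncation of their large-buffer policy. Their simulations show small losses, such as 7%. We are not aware of a published approximation guarantee for these buffered policies, or of a lower bound for their class.

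*2) Worst-case analysis of convex energy costs:* In online speed scaling with power $x^m$, the Optimal Available algorithm has competitive ratio exactly $m^m$ [5], [6]. Gupta, Krishnaswamy and Pruhs [7] proved the same upper bound for greedy load balancing by fitting dual variables to marginal costs. Those results compare an online algorithm with a clairvoyant one under adversarial arrivals. Our upper bound adapts their idea, with the load accumulated backward in time and with martingale multipliers of the kind used in stochastic programming [8]. Our lower bound compares two classes of *causal* policies that know the same statistics. Its weights are suggested by the near-extremal functions of Hardy's inequality [9].

### B. Contributions

We keep the cubic costs and the protocol of [1], and allow the channel to be any finite-state Markov chain. The main results are as follows.

1. *Large buffer, achievability:* The policy of [1] can be worse than ignoring the buffer by an unbounded factor (Proposition 1). We design a closed-form proportional policy of the same order of complexity. It is never worse than the optimal zero-buffer policy and uses at most 27 times the minimum expected energy (Theorem 1).

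2. *Large buffer, converse:* No choice of coefficients guarantees a factor below 27 on all finite-state Markov channels (Theorem 2). None guarantees a factor below 3.6 on Gilbert–Elliott channels (Theorem 3).

3. *Small buffer:* For every even number $K\ge4$ of slots, there is a Gilbert–Elliott instance on which every proportional policy loses a factor of at least $(K-2)/10$ (Theorem 4).

Sections II and III give the model and the policy class. Sections IV and V treat large and small buffers. Section VI discusses the scope of the results, and Section VII concludes. Proofs are in the Appendix.

## II. System Model

A user must process $D$ continuously divisible bits within $K$ slots.

### A. Helper-CPU and Channel Models

The CPU state $c_k$ is $0$ (busy) or $1$ (idle). It is a Markov chain with transition probabilities $P_{00},P_{01},P_{10},P_{11}$. The channel state $h_k$ is an independent, time-homogeneous Markov chain on a finite set $\mathcal H$, and each state has a positive power gain. The Gilbert–Elliott channel used in [1] is the case $\mathcal H=\{g,b\}$. We write $\omega_k=(c_k,h_k)$. The initial state $\omega_1$ is given, and $\omega_k$ is observed at the start of slot $k$.

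### B. Models of Computing and Offloading

Computing $\ell_k$ bits locally in slot $k$ costs $\alpha\ell_k^3$. Offloading $o_k$ bits costs $\lambda o_k^3$ divided by the power gain. Measured in units of $\alpha$, the energy in the slot is

$$\ell_k^3+\frac{o_k^3}{a(h_k)^2},$$

where $a(h)^2$ is $\alpha/\lambda$ times the power gain of state $h$.

The remaining data $L_k$ and the buffered data $Q_k$ start from $L_1=D$ and $Q_1=0$, and evolve as

$$L_{k+1}=L_k-\ell_k-o_k,\qquad Q_{k+1}=(1-c_k)(Q_k+o_k).$$

For $k<K$, the actions are nonnegative and must keep $L_{k+1}\ge0$ and $Q_{k+1}\le Q$. The buffer size $Q$ is *large* if $Q\ge D$ and *small* otherwise.

If $c_K=1$, the last action must satisfy $\ell_K+o_K=L_K$. If $c_K=0$, the user performs *demand-computing*: it processes all unfinished data locally, at cost $(L_K+Q_K)^3$.

## III. Problem Formulation

Let $J(\pi)$ be the expected total energy of a feasible causal policy $\pi$, and let $J^*$ be its minimum. Let $J^0$ be the minimum when $Q=0$, which is attained by the policy of [1, Theorem 1].

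**Definition 1** (Proportional Policy). A policy is *proportional* if in each slot $k<K$ it requests

$$\ell_k=\xi_k(\omega_k)\big(L_k+v_k(\omega_k)Q_k\big),\qquad o_k=\theta_k(\omega_k)\big(L_k+v_k(\omega_k)Q_k\big),$$

where $\xi_k,\theta_k\ge0$ and $0\le v_k\le1$. In a busy slot, $o_k$ is first cut down to the free buffer space. If $\ell_k+o_k$ still exceeds $L_k$, the two amounts are lowered, in any causal manner, until their sum is $L_k$. Any feasible action is allowed in slot $K$.

The coefficients may depend on all parameters of the instance, and we put no limit on the effort spent computing them. The zero-buffer, large-buffer and truncated policies of [1] are all proportional.

It is convenient to write demand-computing as a sum. If $c_K=0$, put $\ell_K=0$, $o_K=L_K$ and $w_K=0$. In all other cases put $w_k=a(h_k)^{-2}$. Let $\chi_k$ be the indicator of the event $c_k=\dots=c_K=0$. Then every policy satisfies

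$$\sum_{k=1}^K(\ell_k+o_k)=D,\qquad J(\pi)=\mathsf E\Big[\sum_{k=1}^K(\ell_k^3+w_ko_k^3)+M^3\Big],\qquad M=\sum_{k=1}^K\chi_ko_k. \tag{1}$$

Here $M$ is the demand-computed amount. We write $\mathsf E_k$ for expectation given $\omega_1,\dots,\omega_k$, and set

$$V_k=\mathsf E_k[\chi_k]=(1-c_k)P_{00}^{K-k}.$$

## IV. Proportional Offloading Control: Large Helper Buffer

In this section $Q\ge D$. All energies then scale as $D^3$, so we take $D=1$.

### A. Loss of the Existing Policy

The policy of [1, Theorem 2], denoted by $\tilde\pi$, requests

$$\ell_k=\frac{L_k+V_kQ_k}{W_k},\qquad o_k=a(h_k)\sqrt{1-V_k}\,\ell_k,$$

where

$$W_k=1+\tilde S_k^{-1/2}+a(h_k)(1-V_k)^{3/2},\qquad \tilde S_k=\mathsf E_k[W_{k+1}^{-2}],\qquad \tilde S_K=\infty .$$

Infeasible requests may be repaired in any way.

**Proposition 1** (Unbounded Loss). *Consider a Gilbert–Elliott channel with $a_b=a(b)\le a_g=a(g)$. Let $K\ge3$, $c_1=1$, $0<P_{00}<1$ and $P_{10}>0$, and put $\beta=(1-P_{00})^{3/2}$. Then*

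$$\frac{J(\tilde\pi)}{J^*}\ge\frac{J(\tilde\pi)}{J^0}\ge\frac{P_{10}P_{00}^{K-2}}{(K-1)^2}\left(\frac{\beta a_b}{1+a_g+\beta a_b}\right)^3(1+a_b)^2 .$$

*The right side tends to infinity when both gains grow in a fixed ratio.*

*Proof:* See Appendix A. ∎

**Remark 1** (Source of the Loss). An amount $q$ that is demand-computed with probability $V$ costs $Vq^3$. The approximation behind $\tilde\pi$ charges $(Vq)^3$. The policy therefore postpones data that it could safely send to an idle helper.

### B. Policy Design

Our policy $\pi^\circ$ keeps three coefficients. The first, $u_k(c,h)$, sets a price per bit. The other two, $m_k(h)$ and $r_k(h)$, are the first two moments of the fraction of $L_k$ that will be demand-computed if the CPU stays busy. Initialize

$$u_K(1,h)=(1+a(h))^{-2},\qquad u_K(0,h)=m_K(h)=r_K(h)=1 .$$

For $k=K-1,\dots,1$ and each state $\omega_k=(c,h)$, write $a=a(h)$ and $V=V_k$, and compute

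$$S=\mathsf E_k[u_{k+1}(\omega_{k+1})],\qquad \bar m=\mathsf E_k[m_{k+1}(h_{k+1})],\qquad \bar r=\mathsf E_k[r_{k+1}(h_{k+1})],$$

$$x=\frac{\sqrt{V^2\bar m^2+(V+a^{-2})(S-V\bar r)_+}-V\bar m}{V+a^{-2}},\qquad Z=1+\sqrt S+x, \tag{2}$$

where $y_+=\max\{y,0\}$. Set $u_k(c,h)=S/Z^2$. Using the values for $c=0$, also set

$$m_k(h)=\frac{x+\bar m}{Z},\qquad r_k(h)=\frac{x^2+2x\bar m+\bar r}{Z^2}.$$

The actions of $\pi^\circ$ for $k<K$ are

$$\ell_k=\frac{\sqrt S}{Z}L_k,\qquad o_k=\frac{x}{Z}L_k. \tag{3}$$

In an idle last slot it takes $\ell_K=L_K/(1+a(h_K))$ and offloads the rest. The policy is proportional, and it is feasible because $L_{k+1}=L_k/Z>0$.

**Lemma 1** (Martingale Price). *Under $\pi^\circ$, let $Y_k=u_k(\omega_k)L_k^2$ and $M_k=\sum_{j\ge k}o_j$. Then:*

*(a) $(Y_k)$ is a martingale;*

*(b) $Y_k=\ell_k^2$, except in a busy last slot;*

*(c) $Y_k\le w_ko_k^2+\mathsf E_k[\chi_kM_k^2]$, with equality whenever $o_k>0$.*

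*Proof:* See Appendix B. ∎

Since the price is a martingale, every causal policy pays the same expected total price for its data. This gives a lower bound on the energy of all policies.

**Theorem 1** (Factor 27 Is Achievable). *For a large buffer, any CPU chain, any finite-state Markov channel and any $K$, the number $u=u_1(\omega_1)$ satisfies*

$$\frac u9\le J^*\le J(\pi^\circ)\le 3u .$$

*In particular, $J(\pi^\circ)\le27J^*$. Moreover, $J(\pi^\circ)\le J^0$.*

*Proof:* See Appendix C. ∎

**Remark 2** (Threshold Structure and Complexity). Policy $\pi^\circ$ sends data to a busy helper exactly when $S>V\bar r$. In an idle slot, (2) gives $x=a\sqrt S$, which is the form of the zero-buffer rule in [1]. The recursion takes $O(K|\mathcal H|^2)$ arithmetic operations and square roots. The policy never reads the buffer state.

### C. Limit of Proportional Control

The next result shows that the constant in Theorem 1 cannot be reduced by a sharper analysis or by better coefficients.

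**Theorem 2** (Factor 27 Is Unavoidable). *For every $\varepsilon>0$ there is a large-buffer instance, with an i.i.d. CPU and a finite-state Markov channel taking two gain values, on which every proportional policy $\pi$ has*

$$J(\pi)\ge(27-\varepsilon)J^* .$$

*Proof:* See Appendix D. ∎

**Remark 3** (Origin of the Constant). In the construction, the channel offers a series of almost free transmission windows, starting at a random time. A general policy uses the first window and transmits again whenever the helper has emptied its buffer. A proportional policy sends nearly the same amount in a given window whether or not the buffer was just emptied, so its transmissions pile up when the CPU stays busy. At equal demand-computing cost, the general policy moves almost three times as much data. The cubic cost turns this into $3^3$.

The number of channel states in Theorem 2 grows as $\varepsilon\to0$. With two states we prove a smaller constant.

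**Theorem 3** (Gilbert–Elliott Channel). *There is a large-buffer instance, with an i.i.d. CPU and an i.i.d. two-state channel, on which every proportional policy $\pi$ has $J(\pi)\ge3.6\,J^*$.*

*Proof:* See Appendix E. ∎

## V. Proportional Offloading Control: Small Helper Buffer

With a small buffer, the urgency of a backlog depends on whether it fits into the buffer loads still to come. A proportional rule cannot make this distinction.

**Theorem 4** (No Constant Factor). *For every even $K\ge4$ there is a Gilbert–Elliott instance with $Q=2D/K$ on which every proportional policy $\pi$ has*

$$J(\pi)\ge\frac{K-2}{10}\,J^* .$$

*Proof:* See Appendix F. ∎

**Remark 4** (Candidate-Policy Selection). The small-buffer scheme of [1] selects one of two proportional policies before the task starts. By Theorem 4, neither a better switching threshold nor a longer list of proportional candidates can give it a constant guarantee.

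## VI. Discussions

All of these results concern the worst case. The instances in Theorems 2–4 have widely separated gains, and those in Theorems 2 and 3 also have long busy periods. They are consistent with the simulations in [1], and we do not claim that $\pi^\circ$ beats $\tilde\pi$ at the parameters simulated there.

The converses do not depend on equal gains or on zero transition probabilities. For a fixed instance the energy is bounded, so $J(\pi)$ is continuous in the gains and transition probabilities, uniformly in $\pi$. Also $J^*>0$. The gains can therefore be made distinct, and all transition probabilities positive, with an arbitrarily small change in the ratio.

## VII. Concluding Remarks

Over finite-state Markov channels, the worst-case ratio of the best proportional policy to the optimum is 1 without a buffer [1], exactly 27 with a large buffer, and unbounded with a small buffer. The ratio 27 is achieved in closed form. Two questions remain open: the exact large-buffer constant for Gilbert–Elliott channels, which lies in $[3.6,27]$, and the exact growth rate in $K$ for small buffers.

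## Appendix

### A. Proof of Proposition 1

Since $K\ge3$, we have $V_2\le P_{00}$. Hence $W_2\ge\beta a_b$ in every state, and $\tilde S_1^{-1/2}\ge\beta a_b$. Slot 1 is idle, so its request is feasible and leaves

$$L_2=\frac{\tilde S_1^{-1/2}}{1+a(h_1)+\tilde S_1^{-1/2}}\ge\frac{\beta a_b}{1+a_g+\beta a_b}.$$

With probability $P_{10}P_{00}^{K-2}$, all later slots are busy. The user then computes all of $L_2$ itself in $K-1$ slots, at a cost of at least $L_2^3/(K-1)^2$. On the other hand, finishing the task in slot 1 shows that $J^*\le J^0\le(1+a_b)^{-2}$. Dividing gives the result.

### B. Proof of Lemma 1

For $k<K$ we have $L_{k+1}=L_k/Z$, which is known in slot $k$. Thus

$$Y_k=SL_{k+1}^2=\mathsf E_k[Y_{k+1}],\qquad \ell_k=\sqrt S\,L_{k+1},\qquad o_k=xL_{k+1}.$$

This proves (a), and (b) for $k<K$. In an idle last slot, $Y_K=\ell_K^2=w_Ko_K^2$. In a busy last slot, $Y_K=L_K^2=M_K^2$. So (b) and (c) hold for $k=K$.

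We next claim that in a busy slot $k$, given the history and $\chi_k=1$, the variable $M_k$ has mean $m_k(h_k)L_k$ and second moment $r_k(h_k)L_k^2$. This is clear for $k=K$. Conditioning on $\chi_k=1$ does not change the law of the channel, and $M_k=xL_{k+1}+M_{k+1}$. The claim thus follows by backward induction from the definitions of $m_k$ and $r_k$.

Consequently, for every $k<K$,

$$w_ko_k^2+\mathsf E_k[\chi_kM_k^2]=\big[a^{-2}x^2+V(x^2+2x\bar m+\bar r)\big]L_{k+1}^2 .$$

If $S>V\bar r$, then (2) makes the bracket equal to $S$. Otherwise $x=0$ and the bracket is $V\bar r\ge S$. This proves (c).

### C. Proof of Theorem 1

Unprimed quantities refer to $\pi^\circ$ and primed ones to an arbitrary causal policy $\pi'$. By Lemma 1(a) and (1),

$$\mathsf E\sum_kY_k(\ell_k'+o_k')=\mathsf E\Big[Y_K\sum_k(\ell'_k+o'_k)\Big]=u .$$

In a busy last slot $\ell'_K=0$. Parts (b) and (c) of the lemma therefore give

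$$u\le\mathsf E\sum_k\big(\ell_k^2\ell_k'+w_ko_k^2o_k'+\chi_kM_k^2o_k'\big), \tag{4}$$

with equality for $\pi'=\pi^\circ$.

*Upper bound.* Define

$$A=\mathsf E\Big[\sum_k(\ell_k^3+w_ko_k^3)+\chi_Ko_K^3\Big],\qquad B=\mathsf E\sum_{k<K}\chi_kM_k^2o_k .$$

The equality case of (4) says $u=A+B$. Telescoping over the final busy period gives

$$M^3=\chi_Ko_K^3+\sum_{k<K}\chi_k(M_k^3-M_{k+1}^3)\le\chi_Ko_K^3+3\sum_{k<K}\chi_kM_k^2o_k .$$

Hence

$$J(\pi^\circ)\le A+3B=3u-2A\le3u. \tag{5}$$

*Lower bound.* If $\chi_k=1$, then $M_k\le M$. So $\sum_k\chi_kM_k^2o_k'\le M^2M'$. Applying Hölder's inequality to (4) gives

$$u\le J(\pi^\circ)^{2/3}J(\pi')^{1/3}.$$

By (5), it follows that $J(\pi')\ge u^3/(3u)^2=u/9$.

*Comparison with zero buffer.* If $\pi'$ uses no buffer, then $\chi_ko'_k=0$ for $k<K$. Applying $y^2y'\le(2y^3+y'^3)/3$ to the remaining terms of (4) gives $3u\le2A+J(\pi')$. With (5), this yields $J(\pi^\circ)\le J(\pi')$.

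### D. Proof of Theorem 2

We choose $s\in(0,1)$ and then large integers $n$, $N$ and $T$, in this order. Put $\rho=s^2$ and $p=\rho^{1/T}$. The constants $C$, $C'$ and those in $O(\cdot)$ depend only on $s$ and $n$.

*1) The instance.* Slot 1 is busy. Every later slot is busy independently with probability $p$.

After slot 1 come $N$ *rounds* and then a *tail* of $H$ slots. A round consists of $n$ blocks, each made of $T$ *ordinary* slots followed by one *window*. Window $(j,i)$ is the $i$-th window of round $j$. Thus $K=1+Nn(T+1)+H$. Let $H$ be the least positive integer with $p^H\le K^{-2}$. Then

$$pK^{-2}\le p^H\le K^{-2}.$$

As $T\to\infty$, the inequality $p^H\le T^{-2}$ forces $H/T\to\infty$, so $K/H\to1$. Define the energy scale

$$\Lambda=\rho^{nN}p^H .$$

A bad slot has $a=1$, and a good slot has $a^{-2}=\Lambda/T$. At the end of each round, the channel *clears* with probability $1-\rho^n$ and is then good in all later slots. A round is *reached* if the channel has not cleared before it.

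Each reached round has an independent index $I\in\{1,\dots,n\}$ with

$$\Pr(I\le i)=\sigma_i:=s^{n-i}\qquad(1\le i\le n).$$

Windows $I,\dots,n$ of that round are good. All other slots before clearing are bad. Put $\sigma_0=0$ and $d_i=\sigma_i-\sigma_{i-1}$.

The channel state consists of the slot number and a phase: *open* from window $I$ to the end of the round, *clear* after clearing, and *waiting* otherwise. This is a finite homogeneous Markov chain. In the open phase, the state does not record $I$.

*2) Events and weights.* Let $F_{j,i}$ be the event that:

- round $j$ is reached and window $(j,i)$ is good; and
- some ordinary slot before this window has been idle since the previous good window of the round, or since the start of the round if there is no such window.

Given that round $j$ is reached, $F_{j,i}$ has probability

$$f_i=\sigma_{i-1}(1-\rho)+d_i(1-\rho^i)=\sigma_i\varphi_i,\qquad \varphi_i=1-s^3-(1-s)s^{2i}>0 .$$

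Let $G_{j,i}$ be the event that $F_{j,i}$ occurs and every slot after window $(j,i)$ is busy. These events are disjoint, because any later event $F_{j',i'}$ would need an idle slot after window $(j,i)$. Let $\mathcal E$ be the event that all $nN$ windows are busy. Round $j$ is reached with probability $\rho^{n(j-1)}$, and $nN-n(j-1)-i$ blocks follow window $(j,i)$. Therefore

$$\Pr(G_{j,i})\le\Lambda\rho^{-i}f_i,\qquad \Pr(G_{j,i}\cap\mathcal E)=p^{nN}\Lambda\rho^{-i}f_i. \tag{6}$$

Define

$$\Sigma_1=\sum_{i=1}^n f_is^i=s^n\sum_{i=1}^n\varphi_i,$$

$$\Sigma_2=\sum_{i=1}^n d_i^{3/2}f_i^{-1/2}s^i=s^n\Big[\varphi_1^{-1/2}+(1-s)^{3/2}\sum_{i=2}^n\varphi_i^{-1/2}\Big].$$

Since $\varphi_i\to1-s^3$ as $i\to\infty$,

$$\lim_{n\to\infty}\Big(\frac{\Sigma_1}{\Sigma_2}\Big)^2=\Big(\frac{1-s^3}{1-s}\Big)^3=(1+s+s^2)^3. \tag{7}$$

*3) Upper bound on $J^*$.* Put $q_i=(1+N^{-1/3})s^i/(N\Sigma_1)$, and consider the following policy.

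- When $F_{j,i}$ occurs, it offloads $q_i$ in window $(j,i)$, or all remaining data if that is less. It does nothing else in slot 1 or in a reached round.
- After clearing, it sends all remaining data in the first idle slot. If none has occurred by slot $K-T-1$, it instead computes this data evenly in slots $K-T,\dots,K-1$.
- If the channel never clears, it computes the remaining data evenly in the first $H-1$ slots of the tail.

Then $L_K=0$. A positive amount is demand-computed only on some $G_{j,i}$, and there it is at most $q_i$. By (6), the expected demand-computing cost is at most

$$N\Lambda\sum_i\rho^{-i}f_iq_i^3=\frac{\Lambda(1+N^{-1/3})^3}{(N\Sigma_1)^2}.$$

Transmission costs at most $\Lambda/T$. The probability of clearing after a given round and then seeing no idle slot through slot $K-T-1$ is at most $\Lambda\rho^{-n}p^{-T-1}$. Local computing after clearing therefore costs $O(N\Lambda/T^2)$.

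Finally, condition on never clearing, which has probability $\rho^{nN}$. The $N$ variables $\sum_iq_i\mathbf 1_{F_{j,i}}$ are then independent, lie in $[0,C/N]$, and have total mean $1+N^{-1/3}$. Hoeffding's inequality [10] states that a sum of $N$ independent variables in $[0,c]$ falls at least $t$ below its mean with probability at most $\exp(-2t^2/(Nc^2))$. So data remains at the start of the tail with conditional probability at most $\exp(-2N^{1/3}/C^2)$. Computing it costs at most $(H-1)^{-2}$, which is $(1+o(1))p^H$ as $T\to\infty$.

Adding these costs gives

$$\limsup_{T\to\infty}\frac{J^*}{\Lambda}\le\frac{1+O(N^{-1/3})}{(N\Sigma_1)^2}. \tag{8}$$

*4) Lower bound for proportional policies.* Take $T$ so large that $p^{nN}\ge1/2$. We show that every proportional $\pi$ satisfies

$$\frac{J(\pi)}{\Lambda}\ge p^{nN}\,\frac{1-O(N^{-1/3})}{(N\Sigma_2)^2}. \tag{9}$$

We may assume $J(\pi)\le\Lambda/(N\Sigma_2)^2$.

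Let $\Pr'$ and $\mathsf E'$ denote conditioning on $\mathcal E$ and on never clearing. Under $\Pr'$, the CPU and channel variables of different rounds are independent. Let $L^{(j)}$ and $Q^{(j)}$ be the remaining and buffered data at the start of round $j$, with $j=N+1$ denoting the tail. Let $O_{j,i}$ be the amount offloaded in window $(j,i)$ if that window is good, and $0$ otherwise. Put $R=1-\sum_{j,i}O_{j,i}$.

We first show that $O_{j,i}$, $Q^{(j)}$ and $R$ are small. Consider the event that round $j$ is reached, $\mathcal E$ holds, and all slots after window $(j,i)$ are busy. It has probability at least $\Lambda/2$. Given this event, $O_{j,i}$ has its $\Pr'$-law and $M\ge O_{j,i}$. Hence $J(\pi)\ge\frac\Lambda2\mathsf E'O_{j,i}^3$. Using instead the event that all slots from the start of round $j$ are busy gives the same bound for $Q^{(j)}$.

If the channel never clears, $R$ is a sum of at most $2K$ amounts, each of which costs at least its cube. So

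$$J(\pi)\ge\frac{\rho^{nN}p^{nN}}{4K^2}\,\mathsf E'R^3\ge\frac\Lambda8\,\mathsf E'R^3 .$$

By Jensen's inequality, there is $\delta=O(N^{-2/3})$ such that

$$\mathsf E'O_{j,i}\le\delta,\qquad \mathsf E'Q^{(j)}\le\delta,\qquad \mathsf E'R\le\delta,\qquad \mathsf E'\big[L^{(j)}-L^{(j+1)}\big]\le(n+1)\delta. \tag{10}$$

The last bound uses $L^{(j)}-L^{(j+1)}\le R+\sum_iO_{j,i}$.

Next, let $\theta_{j,i}$ be the offloading coefficient for window $(j,i)$ in the busy, open state. Define

$$\Theta_{j,i}=\sum_{i'\ge i}\theta_{j,i'},\qquad \mu_j=\sum_i\sigma_i\theta_{j,i}=\sum_id_i\Theta_{j,i},\qquad z_j=\mathsf E'L^{(j)} .$$

The sum $L_k+Q_k$ never increases. With a large buffer, a request is reduced only in a slot that leaves no remaining data. In a busy, open window we therefore have

$$\theta_{j,i}L^{(j+1)}\le O_{j,i}\le\theta_{j,i}\big(L^{(j)}+Q^{(j)}\big). \tag{11}$$

The right side of (11) and the independence of the rounds bound the progress made in round $j$:

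$$\mathsf E'\sum_iO_{j,i}\le(z_j+\delta)\mu_j. \tag{12}$$

The left side of (11) gives $M\ge\Theta_{j,i}L^{(j+1)}$ on $G_{j,i}\cap\mathcal E$. Given this event, the history through round $j$ has the law of $\Pr'$ conditioned on $F_{j,i}$ and on the rest of round $j$ being busy. That conditioning event has $\Pr'$-probability $f_i\rho^{n-i}$ and is independent of $L^{(j)}$. By (10),

$$\mathsf E\big[L^{(j+1)}\mid G_{j,i}\cap\mathcal E\big]\ge z_j-\frac{(n+1)\delta}{f_i\rho^{n-i}}\ge z_j-C'\delta .$$

Sum over the disjoint events $G_{j,i}\cap\mathcal E$, using (6) and Jensen's inequality. Then apply Hölder's inequality in the form $\mu_j^3\le\Sigma_2^2\sum_i\rho^{-i}f_i\Theta_{j,i}^3$. This gives

$$\frac{J(\pi)}{p^{nN}\Lambda}\ge\sum_j(z_j-C'\delta)_+^3\sum_i\rho^{-i}f_i\Theta_{j,i}^3\ge\frac1{\Sigma_2^2}\sum_j\big[(z_j-C'\delta)_+\,\mu_j\big]^3. \tag{13}$$

The sequence $z_j$ is nonincreasing. The rounds with $z_j<N^{-1/3}$ thus process at most $N^{-1/3}$ in total $\Pr'$-expectation. By (10) and (12), the other rounds satisfy

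$$\sum_{j:\,z_j\ge N^{-1/3}}(z_j+\delta)\mu_j\ge1-\delta-N^{-1/3}.$$

In each of those rounds, $(z_j-C'\delta)/(z_j+\delta)\ge1-O(N^{-1/3})$. Hence

$$\sum_j(z_j-C'\delta)_+\,\mu_j\ge1-O(N^{-1/3}).$$

There are $N$ terms, so convexity of the cube turns (13) into (9).

*5) Conclusion.* By (7), we can choose $s$ and $n$ with $(\Sigma_1/\Sigma_2)^2>27-\varepsilon/2$. Taking $N$ and then $T$ large in (8) and (9) proves the theorem.

### E. Proof of Theorem 3

*1) The instance.* Let $z(t)$ solve $2z'=-z/(1+z)^2$ with $z(0)=z_0=3/4$. Put $\Psi(t)=e^tz(t)^2$ and $\vartheta(t)=z(t)/(1+z(t))$. Direct calculation gives

$$e^t\vartheta^3+(1-\vartheta)^3\Psi=\frac{\Psi}{(1+z)^2}=\Psi-\Psi', \tag{14}$$

and shows that $\ln\Psi+4z+z^2$ is constant. Since $z(t)\to0$, we have $\Psi(t)\to z_0^2e^{4z_0+z_0^2}$. Fix a large integer $\tau$ and set $G=\Psi(\tau)$.

Let $T\to\infty$ and $p=1-1/T$. Slot 1 is busy and good. Each later slot is independently busy with probability $p$ and independently good with probability $T^{-1/2}$. Let $K$ be the least integer that is at least $T$ and satisfies $GVK^2\le1$, where $V=p^{K-1}$. Then $GVK^2\to1$, $K/T\to\infty$ and $K=O(T\log T)$. Take $a_b=1/T$ and $a_g^{-2}=V/T$.

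The event $\mathcal E$ that no slot is both idle and good has probability at least $1-KT^{-3/2}=1-o(1)$.

*2) Upper bound on $J^*$.* Offload the fraction $\vartheta(0)$ in slot 1. In a good slot $k\le\tau T$, offload the fraction $\vartheta(k/T)$ of the remaining data if an idle slot has occurred since the previous transmission. Compute what remains evenly in slots $\tau T+1,\dots,K-1$. The expected energy divided by $V$ is

$$e^\tau\,\mathsf EQ_{\tau T+1}^3+G\,\mathsf EL_{\tau T+1}^3+o(1).$$

On the time scale $t=k/T$, the idle slots converge to a rate-one Poisson process, and the wait for the next good slot vanishes. In the limit, an amount $o_t$ sent at time $t$ is still buffered at time $\tau$ with probability $e^{t-\tau}$. All amounts are bounded, so the displayed expression converges to $\mathsf EX(\tau)$, where

$$X(t)=\sum_{t'\le t}e^{t'}o_{t'}^3+\Psi(t)L(t)^3$$

and $L(t)$ is the remaining data in the limit process. By (14), $X$ has zero drift, and its value just after the first transmission is $z_0^2/(1+z_0)^2$. Hence

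$$\limsup_{T\to\infty}\frac{J^*}{V}\le\frac{z_0^2}{(1+z_0)^2}. \tag{15}$$

*3) Lower bound for proportional policies.* Let $\pi$ be proportional. The bound we seek is below $V$, so we may assume $J(\pi)\le V$. All error terms below are uniform in $\pi$.

Call data *paid* if it is computed locally without being offloaded, or is sent in a bad slot. This includes $L_K$ when $c_K=0$. Paying $y$ within $k$ slots costs at least $y^3/((1+a_b)k)^2$. Because $(L_K+Q_K)^3\ge L_K^3+Q_K^3$, the cost $\chi_KQ_K^3$ comes in addition.

Fix an integer $t\ge1$, and call the first $tT$ slots *early*. Run $\pi$ on the all-busy CPU path (unprimed) and on the actual CPU path (primed), with the same channel. Let $R$ and $R'$ be the amounts paid early. Let $\hat L$ and $\hat L'$ be the data remaining after the early slots. We have $VT^2\to0$, and all early slots are busy with probability at least $4^{-t}$. Hence $\mathsf ER\to0$ and $\mathsf ER'\to0$.

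We claim that on $\mathcal E$,

$$\hat L-\hat L'\le\sqrt R+R'. \tag{16}$$

This is trivial if $\hat L=0$. Otherwise no early request is reduced in the all-busy run. On $\mathcal E$, both runs use the same $\theta_k$ and $v_k$ in every good slot. For bad slots put $\theta_k=0$ in this argument, since their transmissions count as paid. Then $\theta_k\le1$, and $\sum_k\theta_k\le1/\hat L$ over the early slots.

The map $\psi_k(y)=y-\theta_k((1-v_k)y+v_k)$ has slope in $[0,1]$. From $Q_k\ge1-L_k-R$ and $Q'_k\le1-L'_k$, we get

$$L_{k+1}\le\psi_k(L_k)+\theta_kR,\qquad L'_{k+1}\ge\psi_k(L'_k)-R'_k,$$

where $R'_k$ is the amount paid in slot $k$ of the actual run. So $(L_k-L_k')_+$ grows by at most $\theta_kR+R_k'$ in slot $k$. Thus $\hat L-\hat L'\le\min\{\hat L,\,R/\hat L+R'\}$, which implies (16).

We next bound late use of the buffer. For $i\ge t$ with $iT<K$, let $X_i$ be the amount that the actual run offloads in busy slots $k<K$ with $iT<k\le(i+1)T$. Let $A_i$ be the event that all slots from $\min\{(i+1)T,K\}$ on are busy. Then $\Pr(A_i)\ge Ve^i/2$.

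Data sent in such a slot $k$ is demand-computed with probability $p^{K-k}\ge\Pr(A_i)/4$, and only on $A_i$. By Jensen's inequality,

$$V\ge J(\pi)\ge\Pr(A_i)\,(\mathsf EX_i/4)^3 .$$

So $\sum_{i\ge t}\mathsf EX_i\le Ce^{-t/3}$ for an absolute constant $C$.

Put $y=1-\mathsf E\hat L$. The buffered data on the all-busy path contributes at least $V(y-o(1))_+^3$ to $J(\pi)$. By (16) and the last estimate, the expected paid amount is at least $1-y-Ce^{-t/3}-o(1)$. Therefore

$$\frac{J(\pi)}{V}\ge y^3+G\big(1-y-Ce^{-t/3}\big)_+^3-o(1).$$

Let $T\to\infty$ and then $t\to\infty$. Since $\min_{0\le y\le1}\{y^3+G(1-y)^3\}=(1+G^{-1/2})^{-2}$, we obtain $J(\pi)/V\ge(1+G^{-1/2})^{-2}-o(1)$.

*4) Conclusion.* As $\tau\to\infty$, the ratio of this bound to (15) tends to

$$\left(\frac{1+z_0}{z_0+e^{-2z_0-z_0^2/2}}\right)^2=\left(\frac{7/4}{3/4+e^{-57/32}}\right)^2>\left(\frac{1.75}{0.92}\right)^2>3.6 .$$

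Taking $\tau$ and then $T$ large proves the theorem.

### F. Proof of Theorem 4

*1) The instance.* Let $K=2n$, $D=n$ and $Q=1$. Take $c_1=0$ and $P_{00}=P_{11}=0$, so that odd slots are busy and even slots are idle. The channel starts in $g$ and always moves from $g$ to $b$. From $b$, it stays with probability $\eta$. Let $a_b=\eta$ and $a_g=\eta^{-2}$, and let $\eta\to0$ with $n$ fixed.

Group the slots into pairs $(2j-1,2j)$. The first pair has channel states $(g,b)$. After a pair ending in $b$, the next pair is:

- *regular*, $(g,b)$, with probability $1-\eta$;
- a *miss*, $(b,b)$, with probability $\eta^2$;
- $(b,g)$ otherwise.

*2) Upper bound on $J^*$.* Send one unit in every good odd slot. If a good even slot occurs, send everything that remains and stop. If a first miss occurs before that, in pair $j$, compute one unit evenly over slots $2j,\dots,2n$. Compute anything still left in the last slot.

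Transmission costs $O(\eta^4)$. Two misses occur with probability $O(\eta^4)$, and the energy is then bounded. Hence

$$J^*\le\eta^2\sum_{i\ge0}(2i+1)^{-2}+O(\eta^4)\le1.24\,\eta^2$$

for small $\eta$.

*3) Lower bound for proportional policies.* Let $\pi$ be proportional. We may assume $J(\pi)\le n\eta^2$, since otherwise the claim already holds. Then, uniformly in $\pi$:

- every local amount is $o(1)$ on a history of probability at least $\eta/2$;
- every transmission in a bad slot is $o(1)$ on a history of probability at least $\eta^2/2$.

On the all-regular path, the good slots before slot $K-1$ carry at most $n-1$ units. So $L_k\ge1-o(1)$ for $k\le K-1$. No local request is lowered in a slot $k\le K-2$, and therefore $\xi_k\le\ell_k/L_k=o(1)$ in the states of this path.

Now take an odd $k$ with $3\le k\le K-3$. The history that is regular before slot $k$ and bad in slot $k$ has probability at least $\eta/2$. Both actions there are $o(1)$, while $L_k\ge1-o(1)$. So the local request is again not lowered, and $\xi_k(0,b)=o(1)$.

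Consider a path with exactly one miss and all other pairs regular. In slots $k\le K-2$, it visits only states in which $\xi_k=o(1)$. Since $L_k+Q_k\le n$, only $o(1)$ is computed locally in those slots. Its good slots carry at most $n-1$ units, and its bad slots carry $o(1)$. At least $1-o(1)$ must therefore be computed locally in the last two slots, at a cost of at least $1/4-o(1)$.

There are $n-1$ such paths, each of probability $(1-o(1))\eta^2$. For small $\eta$,

$$\frac{J(\pi)}{J^*}\ge\frac{(n-1)(1-o(1))}{4\cdot1.24}\ge\frac{n-1}{5}=\frac{K-2}{10}.$$
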